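# What Can a Flow-Matching Critic Learn With Frozen Features?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flow-matching critics have been observed to keep learning after their features are frozen, while monolithic critics collapse. Existing theory points to test-time recovery, but assumes the contraction that produces it. We determine when this contraction is learned. We study the population minimizer of the flow-matching loss over velocity fields that are linear in frozen features and arbitrary in the interpolant and time. We assume smoothness and nondegeneracy, including that no level set of the TD target satisfies more than one linear relation among the features. Then integration recovers the target from every corrupted state, as the number of steps grows, **if and only if every superlevel set of the target is linearly separable in the features**. The target need not lie in the span of the features, and we compute the contraction exponent. We then give a finite-sample guarantee for a critic that reads the interpolant through bins. It learns value functions that are unknown, smooth, increasing transforms of linear functions, given coverage of their level sets and deterministic or averaged backups. For on-policy evaluation the cost is polynomial in the dimension, horizon and inverse error. On one such family of $d$-dimensional problems, any critic that is linear in frozen features needs $2^{\Omega(d)}$ of them to reach error below $1/(36d)$. Finally, we give a two-feature example in which expected-value backups are asymptotically exact and distributional backups remain biased.

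## 1 Introduction

A flow-matching critic computes a Q-value by integrating a learned velocity field from noise [2]. Agrawalla, Nauman and Kumar [1] report that such critics survive interventions that break ordinary, monolithic critics. Most strikingly, they continue to improve when most of their layers are frozen. That work proposes two mechanisms: *test-time recovery*, in which later integration steps repair earlier errors, and *plasticity*, in which old features are reweighted to fit new TD targets.

The accompanying theory leaves the main question open. Recovery is derived from an assumed "conic" contraction, and returns the trajectory to the critic's own prediction, which may be wrong. Plasticity is analyzed in a model whose output is linear in the features, so it cannot fit any target that a linear head cannot fit. Extending this analysis to nonlinear critics is posed as an open problem in [1].

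***So which targets can a flow critic learn once its features stop changing?*** Our answer starts from a property of the loss. At time $t$, the interpolant confines the target to a window of width about $1-t$. Late velocities are therefore fitted on thin neighborhoods of the target's level sets. On such a neighborhood, least squares finds the linear *equation* of the level set, if there is one. Integration then solves that equation for the value.

We turn this observation into three results.

1. **A characterization (Theorems 4.3 and 4.4).** For the population minimizer, under smoothness and nondegeneracy conditions, recovery of the true target is equivalent to linear separability of its superlevel sets. The conic contraction then emerges near the end of the trajectory, with an explicit exponent. We assume neither contraction nor a small training loss.
2. **An exponential separation in TD learning (Theorems 5.2 and 5.3).** A binned flow critic learns value functions with unknown smooth monotone links, under a coverage condition and with deterministic or averaged backups. Its on-policy cost is polynomial, including in the horizon. Critics that are linear in frozen features can require exponentially many features on the same problems, for error of order $1/d$.
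3. **A reason to prefer expected-value backups (Proposition 6.1).** With the same features and a perfect target network, the distributional objective can leave a constant bias where the expected-value objective leaves none.

In short, a linear head needs features that *express* the target. In our setting, a flow critic needs only features that can *compare* the target with each threshold.

## 2 Related Work

**Flow matching in RL.** We analyze the expected-value objective of `floq` [2], and the two mechanisms we study were identified in [1]. Much of the subsequent work develops distributional flow critics [3, 4]. Pan et al. [5] find that supervised iteration matters for behavioral cloning. They also bound the Lipschitz constant of an exact flow with log-concave conditional law by a multiple of that of its velocity field. This does not conflict with our results, which concern the linear span of the features and a misspecified field.

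**Function approximation in TD learning.** Our error propagation follows fitted value iteration [6], and uses the on-policy non-expansion principle of Tsitsiklis and Van Roy [7]. Generalized linear value functions with a *known* link are treated in [8]. Dabney et al. [9] argue that features should serve a whole sequence of value functions, and Li et al. [10] study how features move under TD updates. Expected and distributional updates are compared for other parameterizations in [11].

**Related work beyond TD learning.** Slicing data by the response goes back to Li [12]. The closest statistical work is that of Kereta, Klock and Naumova [13], who run linear regression within response slices, and of Wu and Maggioni [14], who use principal components. Both locate a test point through a specially designed distance. We show that flow matching performs the slicing and the search by itself, and we determine when the search succeeds. Monotone single-index models are already known to be efficiently learnable [15] and hard for fixed features [16]. Our lower bound is a standard orthogonality argument in the style of Barron [17]. The new parts are the characterization, the exponent, and the control of errors through bootstrapping.

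## 3 Preliminaries, Notation, and Setup

Let $x=(s,a)\sim\mu$ be a state-action pair with TD target $Y\in[0,1]$. The frozen feature map $\phi(x)\in\mathbb R^d$, $d\ge2$, is bounded and otherwise arbitrary. Its first coordinate is $e_1^\top\phi=1$. Write $\mathcal L$ for the space of functions $w^\top\phi$.

**Flow-matching critics.** Draw $z_0\sim\mathrm{Unif}[-1,1]$ and set $z_t=(1-t)z_0+tY$. As in [2], we minimize

$$
\mathbb E\big[(v(z_t,t\mid x)-(Y-z_0))^2\big],\qquad\text{here over}\quad v(z,t\mid x)=w(z,t)^\top\phi(x). \tag{1}
$$

Until Section 5, the head $w(z,t)$ is unrestricted. For $t>0$, put

$$
D=z+(1-t)v,\qquad c=z/t,\qquad h=(1-t)/t .
$$

The residual in (1) equals $(D-Y)/(1-t)$. Conditioning on $z_t=z$ amounts to conditioning on $|Y-c|\le h$. Hence the minimizer is given by

$$
D_h(c,\cdot)=\arg\min_{\ell\in\mathcal L}\ \mathbb E\big[(\ell(x)-Y)^2\mathbf 1\{|Y-c|\le h\}\big]. \tag{2}
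$$

**Integration.** We take $K$ Euler steps at times $t_k=k/K$. As is common in diffusion samplers, we replace the predicted endpoint $D$ by its clipping $\bar D$ to $[0,1]$. Thus $z_{k+1}=z_k+(\bar D_k-z_k)/(K-k)$. Substituting $z_k=t_kc_k$ gives, for $1\le k<K$,

$$
c_{k+1}=c_k+\eta_k(\bar D_k-c_k),\qquad h_{k+1}=(1-\eta_k)h_k,\qquad \eta_k=\frac{K}{(k+1)(K-k)}. \tag{3}
$$

The output is $c_K=z_K$. Call a state *admissible* if $-h_k<c_k<1+h_k$. The first step produces an admissible state when $|z_0|<1$, and (3) preserves admissibility.

***Our goal*** is to describe the output of (3) when $Y\notin\mathcal L$, so that the features cannot represent the correct velocity.

## 4 When Does Integration Recover the TD Target?

### 4.1 Formalizing Recovery of the Target

**Definition 4.1 (Recovery).** Fix $t_0\in(0,1)$, and overwrite the state at step $\lceil t_0K\rceil$ with any admissible value. Let $\mathrm{err}_K(x,y,t_0)$ be the supremum of $|c_K-y|$ over these values. The critic *recovers $y$ at $x$* if $\mathrm{err}_K(x,y,t_0)\to0$ as $K\to\infty$, for every $t_0$.

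This includes the uninterrupted run, and runs whose early steps use a stale network as in [1]. Unlike the definition there, it measures error against the target.

By (2), the critic depends on the data only through the matrix curve

$$
M(c)=p(c)\,\mathbb E[\phi\phi^\top\mid Y=c],
$$

where $p$ is the density of $Y$. A vector in $\ker M(c)$ is a linear relation that the features satisfy on the level set $\{Y=c\}$.

**Assumption 4.2 (Smoothness and nondegeneracy).**

- (a) $\mathbb P(w^\top\phi=0)=0$ for every $w\ne0$.
- (b) $Y$ has a density, and $M$ is $C^4$ on $[0,1]$.
- (c) For every $c\in[0,1]$, $\operatorname{rank}M(c)\ge d-1$, and $\nu^\top M''(c)\nu>0$ for every nonzero $\nu\in\ker M(c)$.

Part (c) says that each level set satisfies at most one relation, and that nearby level sets move away from it at first order. The assumption permits both flat and curved level sets.

### 4.2 Recovery Is Equivalent to Linear Separability

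**Theorem 4.3.** *Under Assumption 4.2, the following are equivalent for the minimizer (2).*

1. *Almost surely, the critic recovers $Y$ at $x$.*
2. *There are vectors $w_c$, $0<c<1$, such that almost surely*
$$\operatorname{sign}\big(w_c^\top\phi(x)\big)=\operatorname{sign}(Y-c)\qquad\text{for all }c\in(0,1).$$

*If $M(c_0)$ is invertible for some $c_0\in(0,1)$, then a state near $c_0$ at a time $t$ near $1$ moves by only $O((1-t)^2)$ over all remaining steps.*

When these conditions hold, $\ker M(c)$ is spanned by a $C^4$ unit vector $\nu(c)$. Define

$$
G=-\nu'(Y)^\top\phi(x),\qquad \kappa=\frac{G\,\mathbb E[G\mid Y]}{\mathbb E[G^2\mid Y]}. \tag{4}
$$

Up to normalization, $G$ is the speed at which the separating hyperplane sweeps past $\phi(x)$.

**Theorem 4.4 (The learned conic exponent).** *Suppose Assumption 4.2 and the conditions of Theorem 4.3 hold. Almost surely, $\kappa\ge0$, $\mathbb E[\kappa\mid Y]\le1$, and:*

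1. *$(1-t)\,\partial_zv(z,t\mid x)\to-\kappa$ as $(z,t)\to(Y,1)$.*
2. *$\mathrm{err}_K(x,Y,t_0)=O(K^{-\kappa'})$ for every $t_0$ and every $0<\kappa'<\min(\kappa,2)$.*
3. *If $0<\kappa<1$ and $\kappa'>\kappa$, this bound fails for all $t_0$ close enough to $1$.*

Both theorems are proved in Appendix A.

**Theorem interpretation.** As $h\to0$, the fitted correction $D_h-c$ converges to a multiple of $\nu(c)^\top\phi(x)$. This residual of the level-set equation tells the integrator whether its current guess is too high or too low. If a level set lies in no hyperplane, the regression merely copies the interpolant there, and late steps repair almost nothing. Part 1 of Theorem 4.4 derives, near the endpoint, the inequality $\partial_zv\le-\text{const}/(1-t)$ that is assumed in [1, Definition 5.2].

Two examples show what the criterion allows, whenever Assumption 4.2 holds.

- **Unknown links.** Let $f(Y)=\theta^\top\phi(x)$ with $f$ smooth and $f'>0$. Then $\kappa=1$, and the limiting correction is $(\theta^\top\phi(x)-f(c))/f'(c)$. This is the Newton direction for inverting $f$, although the critic is given neither $f$ nor $\theta$. These targets span an infinite-dimensional space even for $d=2$.
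- **Rotating level sets.** Let $\phi=(1,s_1,s_2)$ and $Y=s_1/(s_1+s_2)$, the winning probability in a fair gambler's ruin. Take $Y$ uniform and $S=s_1+s_2\sim\mathrm{Unif}[1,2]$ independent of it. The target is recovered, with $\kappa=9S/14$.

> **Takeaway: Features need only separate value levels.** Under Assumption 4.2, the same frozen features serve every TD target whose superlevel sets they separate. They support recovery of no other target.

## 5 Frozen Features Support Long Chains of TD Backups

Theorem 4.3 concerns one backup with infinite data. In TD learning each target is produced by an imperfect critic, so it is only approximately separable. If each backup magnified errors by a constant factor, the cost would be exponential in the horizon. We now avoid this loss for unknown links.

### 5.1 A Finite-Sample Guarantee

**The binned critic.** Given data $(x_i,Y_i)_{i\le n}$, cut $[\min Y_i,\max Y_i]$ into $B$ equal bins, and extend the two outer bins to half-lines. Use the following special case of (1):

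$$
v(z,t_k\mid x)=\frac{w_{k,J}^\top\phi(x)-z}{1-t_k},\qquad J=\text{the bin containing }z/t_k. \tag{5}
$$

Step $k=0$ uses a single bin. We minimize the empirical loss with one noise draw per sample and step, breaking ties arbitrarily. This requires at most $KB$ ordinary least-squares fits. The critic $\hat Q$ averages the output over any fixed set of initial noises.

**Definition 5.1.** For $L\ge d$, a pair $(y,\mu)$ is *$L$-regular* if:

- (a) $y$ takes values in a closed interval $I\subseteq[0,1]$, and $y(x)$ has a density between $1/L$ and $L$ on $I$.
- (b) $f\circ y\in\mathcal L$ for some $f$ on $I$ such that $1/L\le f'\le L$ and $f'$ is $L$-Lipschitz.
- (c) For every interval $J\subseteq I$ of positive length, every $\ell\in\mathcal L$ and every $x$,
$$|\ell(x)|\le L\Big(1+\frac{\operatorname{dist}(y(x),J)}{|J|}\Big)\,\mathbb E[\ell^2\mid y\in J]^{1/2}.$$

Part (c) is a coverage condition on each slice of values.

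Let $Q_j=\mathcal T_jQ_{j-1}$ for $j=1,\dots,H$, where the $\mathcal T_j$ are Bellman operators and $Q_0$ is known. These operators are non-expansive in the sup norm. Given data distributions $\mu_j$, let $\rho$ satisfy

$$
\|\mathcal T_jQ-\mathcal T_jQ'\|_{L^2(\mu_j)}\le\rho\,\|Q-Q'\|_{L^2(\mu_{j-1})}.
$$

In on-policy evaluation, $\mu_{j-1}$ is the law of the successor of $x\sim\mu_j$. Jensen's inequality then gives $\rho\le1$.

Start from $\hat Q_0=Q_0$. At stage $j$, draw $n$ fresh inputs from $\mu_j$ and fit $\hat Q_j$ to labels within $B^{-2}$ of $(\mathcal T_j\hat Q_{j-1})(x_i)$. With deterministic rewards and transitions, one transition gives an exact label, by averaging or maximizing over the next action. Otherwise, polynomially many sampled successors per input suffice with high probability.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Suppose $(Q_j,\mu_j)$ is $L$-regular for $1\le j\le H$, and let $H_\rho=H\max(1,\rho)^H$. For $\varepsilon,\delta\in(0,1)$, take*

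$$
B\ge\max\{(LH_\rho)^C,\,1/\varepsilon\},\qquad K\ge B^{13},\qquad n\ge B^9\log(4H/\delta).
$$

*Then, with probability at least $1-\delta$, $\ \|\hat Q_j-Q_j\|_\infty\le\varepsilon$ for all $j\le H$.*

The link and the linear index may change at every stage. Regularity is required only of the true value functions, with no Bellman-completeness assumption. The cost is polynomial in $H$ when $\rho\le1$. The theorem also covers off-policy data and control, but for fixed $\rho>1$ its bound is exponential in $H$.

**Intuition.** Late integration steps route each input to the bin containing its value, up to a small overlap. The last step therefore acts almost as an orthogonal projection onto piecewise linear functions. Each backup multiplies the $L^2$ error by only $1+o(1)$ and adds $O(B^{-2})$. That error is small enough to keep the next backup's routing correct. Appendix B gives the proof.

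### 5.2 Linear Heads Need Exponentially Many Frozen Features

Consider a single-action MDP on the unit $\ell_1$ ball of $\mathbb R^d$. Each of its $H$ transitions flips the signs of an unknown set of coordinates. There is no discounting, and the only reward is the terminal reward $g(\sum_is_i)$, where

$$
g(u)=\frac{1+u}{2}+\frac{\sin(\pi du)}{4\pi d}.
$$

Thus $Q_j(s)=g(\theta_j^\top s)$ for unknown $\theta_j\in\{\pm1\}^d$.

**Theorem 5.3.** *For each $d\ge5$ there is a distribution $\mu$, stationary for all these MDPs, such that:*

1. *With the $d+1$ frozen features $(1,s)$, the binned flow critic attains sup-norm error $\varepsilon$ with probability $1-\delta$. It uses $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ parameters, samples and arithmetic operations.*
2. *For every function space $V$ of dimension $N\le2^{d-2}-d-1$, and $\theta_H$ uniform on $\{\pm1\}^d$,*
$$\mathbb E_{\theta_H}\inf_{Q\in V}\|Q-Q_H\|_{L^2(\mu)}^2\ge(36d)^{-2}.$$

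The proof is in Appendix C. The space $V$ may be designed with knowledge of $\mu$, the reward and any independent earlier tasks. Part 2 therefore covers linear heads on pretrained features, ensembles of such heads, linearized networks, and the linear models of [1, Section 6.1]. It also covers kernel regression with a fixed kernel on $N$ inputs drawn from $\mu$.

> **Takeaway: Integration can replace exponentially many features.** The flow critic follows a change of dynamics by least squares alone, with its features fixed.

## 6 Can Distributional Backups Remove the Advantage?

In the experiments of [1], distributional backups do not improve on expected-value backups and sometimes do worse. Our analysis suggests a reason: a random return no longer confines $x$ to a level set of $Q$.

Suppose $x$ leads deterministically to a state whose return has law $(1-q(x))P_0+q(x)P_1$. Here $P_0$ and $P_1$ are fixed laws with means $0$ and $1$ and finite variances. There is no discounting or immediate reward, so $Q=q$. Give both methods a perfect target network. The expected-value backup trains on $Y=q(x)$, and the distributional backup trains on samples of the return.

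**Proposition 6.1.** *Let $\phi=(1,u)$ with $u\sim\mathrm{Unif}[-1,1]$. There are two functions $q_+,q_-$ such that the expected-value critic recovers each almost surely, while their distributional losses are identical. For every $K$, the mean prediction of any minimizer of that loss has $L^2$ error above $1/75$ for at least one of them.*

*Proof.* Put $\Sigma_1=\mathbb E[q\phi\phi^\top]$, $\Sigma_0=\mathbb E[\phi\phi^\top]-\Sigma_1$ and $\omega=w(z_t,t)-(Y-z_0)e_1$. The distributional loss is $\sum_{i=0}^1\mathbb E_{Y\sim P_i,z_0,t}[\omega^\top\Sigma_i\omega]$, so it depends on $q$ only through $\Sigma_1$. With $\mathrm{Le}_k$ the Legendre polynomials, let

$$
q_\pm=\frac{1+u}{2}\pm\frac{\mathrm{Le}_5(u)-\mathrm{Le}_3(u)}{36}.
$$

The perturbation is orthogonal to quadratics, so the losses coincide. Since $\frac12\|q_+-q_-\|_{L^2}=\frac1{36}\sqrt{\frac17+\frac1{11}}>\frac1{75}$, the triangle inequality gives the error bound.

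The identity $(\mathrm{Le}_5-\mathrm{Le}_3)'=9\,\mathrm{Le}_4$ gives $q_\pm'\in[\frac14,\frac34]$, and $q_\pm$ maps $[-1,1]$ onto $[0,1]$. For $Y=q_\pm(u)$ and $f=q_\pm^{-1}$, we have $M=\frac12f'\,(1,f)^\top(1,f)$, which satisfies Assumption 4.2. Theorem 4.3 applies with $w_c=(-f(c),1)$. ∎

> **Takeaway: Averaging the target can be essential.** In this success-or-failure model, the distributional loss sees only the feature moments $\Sigma_0,\Sigma_1$. The expected-value loss sees the level sets.

## 7 Discussion and Perspectives on Future Work

In the frozen-feature model, test-time recovery and plasticity have a common source. Dense supervision fits a separate linear equation at each value level, and integration searches among those equations. This suggests a diagnostic: after freezing, test whether linear classifiers can predict $\mathbf 1\{Y>c\}$ for future targets $Y$.

**Limitations and future work.** We analyze exact least-squares fits, not stochastic gradient descent, and we report no experiments. The characterization excludes features that satisfy several relations on one level set. The finite-sample theorem covers monotone links rather than all separable targets, uses the binned head (5), and has large exponents that we did not optimize. It does not cover single-sample backups in stochastic environments.

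Our lower bound does not apply to monolithic critics with trainable hidden layers. Our model also does not distinguish velocity prediction from endpoint prediction, which behave differently in [1]. Both comparisons call for an analysis of optimization with shared, trainable weights.

# Appendices

We repeatedly use two consequences of (3):

$$
\eta_kh_k=h_k-h_{k+1},\qquad \frac1{K-k}\le\eta_k\le\frac2{K-k}\quad\text{when }t_k\ge\tfrac12. \tag{6}
$$

## A Theoretical Results for Test-Time Recovery (Section 4)

Assumption 4.2 is in force throughout. It implies $p>0$ on $[0,1]$, so (2) has a unique solution at every admissible state.

### A.1 Regression on a Narrow Window

**Lemma A.1.** *Let $m+a(m,r)^\top\phi$ be the least-squares fit of $Y$ on the window $[m-r,m+r]\subseteq[0,1]$. As $r\to0$:*

*(a) If $M(c_0)$ is invertible, then $a=O(r^2)$ uniformly for $m$ near $c_0$.*

*(b) If $M$ is singular on all of $[0,1]$, let $\nu$ be a $C^4$ unit vector spanning its kernel. Then, uniformly in $m$,*

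$$
a=\lambda(m)\nu(m)+O(r^2),\qquad \partial_ma=(\lambda\nu)'(m)+O(r),\qquad\text{where }\ \lambda=-\frac{\nu'^\top Me_1}{\nu'^\top M\nu'}.
$$

*Proof.* The normal equations are

$$
\Big(\int_{-1}^1M(m+ru)\,du\Big)a=r\int_{-1}^1u\,M(m+ru)e_1\,du.
$$

Dividing by $2$ and integrating by parts gives $(M(m)+r^2A)a=r^2b$, where

$$
A=\int_{-1}^1\frac{(1-|u|)^2}{4}M''(m+ru)\,du,\qquad b=\int_{-1}^1\frac{1-u^2}{4}M'(m+ru)e_1\,du.
$$

This proves (a).

For (b), the rank is constant, so $\nu$ can be chosen $C^4$. Differentiating $M\nu=0$ gives $M'\nu=-M\nu'$ and $\nu^\top M''\nu=2\nu'^\top M\nu'$. The latter is positive by assumption. Multiply the equations by the invertible matrix $I+(r^{-2}-1)\nu\nu^\top$, with $\nu=\nu(m)$. We obtain

$$
(M+PA)a=Pb,\qquad P=r^2I+(1-r^2)\nu\nu^\top.
$$

Extend $M$ and $\nu$ to $C^4$ functions on $\mathbb R$. The coefficients of this system are then $C^2$ in $(m,r)$ and even in $r$. At $r=0$ and $m\in[0,1]$ it reads

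$$
Ma+\tfrac16\nu\,(\nu^\top M''a)=\tfrac13\nu\,(\nu^\top M'e_1).
$$

The range of $M$ is orthogonal to $\nu$, so $Ma=0$ and $a$ is a multiple of $\nu$. The multiple is uniquely determined, and equals $2\nu^\top M'e_1/(\nu^\top M''\nu)=\lambda$. By compactness the system remains invertible for small $r$. Its solution is $C^2$ and even in $r$, which gives both estimates. ∎

### A.2 The Limiting Recursion

Suppose $M$ is singular everywhere, and fix $x$. Let $\bar c$ be the clipping of $c$ to $[0,1]$, and define

$$
F(c)=\lambda(c)\nu(c)^\top\phi(x),\qquad \bar F(c)=\operatorname{clip}_{[0,1]}\big(\bar c+F(\bar c)\big)-c.
$$

The function $\bar F$ is Lipschitz, with a constant $\Lambda\ge1$. It has the sign of $F$ on $(0,1)$, and equals $F$ near any zero in $(0,1)$. It is positive for $c<0$ and negative for $c>1$.

For admissible $c$, the window $[c-h,c+h]\cap[0,1]$ has its midpoint within $h$ of $\bar c$. For small $h_k$, Lemma A.1 therefore gives

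$$
c_{k+1}=c_k+\eta_k\big(\bar F(c_k)+\epsilon_k\big),\qquad|\epsilon_k|\le C_0h_k. \tag{7}
$$

For $h\le c\le1-h$ it gives the sharper estimates

$$
D_h(c,x)=c+F(c)+O(h^2),\qquad\partial_cD_h(c,x)=1+F'(c)+O(h). \tag{8}
$$

Also $\mathbb E(\nu(Y)^\top\phi)^2=\int\nu^\top M\nu\,dc=0$, so $F(Y)=0$ almost surely.

Fix an integer $N_0\ge4\Lambda$. Call step $k$ *small* if $t_k\ge\frac12$ and $K-k\ge N_0$. Then $\eta_k\Lambda\le\frac12$. For any step with $h_k$ small and any zero $c^\circ$ of $\bar F$, (7) gives

$$
|c_{k+1}-c^\circ|\le(1+\Lambda)|c_k-c^\circ|+C_0h_k. \tag{9}
$$

We use (9) for the final steps, of which there are fewer than $N_0$.

### A.3 Separability Implies Recovery

Assume condition 2 of Theorem 4.3.

**The regression finds the separating hyperplane.** Fix $c\in(0,1)$ and write $w=w_c$, which is nonzero. Let $R$ bound $|w^\top\phi|$. The sign condition gives

$$
w^\top M(c')w\le\pm R\,w^\top M(c')e_1,
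$$

with the plus sign for almost every $c'>c$ and the minus sign for almost every $c'<c$. Let $c'\to c$ from both sides and add. This gives $M(c)w=0$.

So $M$ is singular everywhere, and $w_c$ is a multiple of $\nu(c)$. The multiple has the sign of $\mathbb E[(Y-c)\nu(c)^\top\phi]$, which is continuous in $c$ and never zero on $(0,1)$. Orient $\nu$ so that this sign is positive.

Differentiating $\nu(c)^\top\phi(x)$ at $c=Y$ now shows that $G\ge0$. Let $R'$ bound $G$. Then

$$
\lambda(Y)=\frac{\mathbb E[G\mid Y]}{\mathbb E[G^2\mid Y]}\ge\frac1{R'},
$$

and by continuity $\lambda>0$ on $[0,1]$. By Assumption 4.2(a), $F(0)$ and $F(1)$ are almost surely nonzero. Hence, almost surely, $\bar F(c)$ has the sign of $Y-c$ for every real $c$.

**Convergence.** Fix such an $x$, with target $y\in(0,1)$, and fix $t_0$ and $\varepsilon>0$. Let $m_\varepsilon>0$ be the minimum of $|\bar F(c)|$ over $c\in[-1,2]$ with $|c-y|\ge\varepsilon$. Choose $t_1\ge\max(t_0,\frac12)$ so that (7) holds with $C_0h_k\le\min(\varepsilon,m_\varepsilon/2)$ for $t_k\ge t_1$.

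Consider a small step after $t_1$. If $|c_k-y|\ge\varepsilon$, the state moves toward $y$ by at least $\eta_km_\varepsilon/2$. It moves by at most $\frac32\eta_k\Lambda|c_k-y|$, so it does not overshoot. If $|c_k-y|<\varepsilon$, then $|c_{k+1}-y|<2\varepsilon$.

By (6), the step sizes between times $t_1$ and $t_2$ sum to at least $\log\frac{1-t_1}{1-t_2}-o(1)$. So there is $t_2<1$, independent of $K$ and of the restart state, such that for large $K$ the state is within $2\varepsilon$ of $y$ from time $t_2$ through the last small step. By (9), the output is within $C\varepsilon$ of $y$, with $C$ independent of $\varepsilon$. This proves recovery. ∎

### A.4 Recovery Implies Separability

Suppose first that $M(c_0)$ is invertible. By continuity we may take $c_0\in(0,1)$. Lemma A.1(a) gives $|\bar D_h-c|\le Ch^2$ for $c$ near $c_0$ and small $h$. After a late restart near $c_0$ at step $k_0$, induction and (6) bound the total displacement by

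$$
C\sum_{k\ge k_0}\eta_kh_k^2\le Ch_{k_0}^2.
$$

This proves the last assertion of Theorem 4.3. Restarting at $c_0$ and letting $t_0\to1$ shows that recovery forces $Y=c_0$, an event of probability zero. Thus condition 1 implies that $M$ is singular everywhere.

**Lemma A.2 (Traps).** *Let $c^\circ\in[0,1]$ be a zero of $\bar F$. Suppose $(c^\circ-c)\bar F(c)\ge0$ on a one-sided neighborhood of $c^\circ$ contained in $[0,1]$. Then the only value the critic can recover at $x$ is $c^\circ$.*

*Proof.* By symmetry, assume $\bar F\le0$ just to the right of $c^\circ$. Take $\varepsilon>0$ small, and restart at $c^\circ+\varepsilon$ at a time so late that $2C_0h_{k_0}\le\varepsilon$.

On small steps, $c\mapsto c+\eta_k\bar F(c)$ is nondecreasing. Induction using (6) and (7) gives

$$
c_k\le c^\circ+\varepsilon+C_0(h_{k_0}-h_k).
$$

If $\bar F\ge0$ just to the left of $c^\circ$, the same argument gives $c_k\ge c^\circ-C_0(h_{k_0}-h_k)$.

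Otherwise $c^\circ$ is interior and $F'(c^\circ)=0$, so $|\bar F(c)|\le|c-c^\circ|/2$ nearby. In this case $c_k\ge c^\circ+2C_0h_k$ by induction, because

$$
2C_0h_k+\eta_k\bar F(c^\circ+2C_0h_k)-\eta_kC_0h_k\ge2C_0h_k(1-\eta_k)=2C_0h_{k+1}.
$$

In both cases the state stays within $2\varepsilon$ of $c^\circ$ through the last small step. By (9), the output is within $C\varepsilon$ of $c^\circ$ for all large $K$. Let $\varepsilon\to0$. ∎

Now suppose the critic recovers $y\in(0,1)$ at $x$. We claim that $F>0$ on $(0,y)$.

- If $F(c_1)<0$ for some $c_1\in(0,y)$, then $\bar F$ has a largest zero in $[0,c_1]$, since $\bar F(0)\ge0$. Lemma A.2 applies to that zero from the right, a contradiction.
- If $F\ge0$ on $(0,y)$ and has a zero there, Lemma A.2 applies from the left, again a contradiction.

Symmetrically, $F<0$ on $(y,1)$, and so $F(y)=0$. Condition 2 holds with $w_c=\lambda(c)\nu(c)$. This completes the proof of Theorem 4.3. ∎

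### A.5 Proof of Theorem 4.4

We have $-F'(Y)=\lambda(Y)G=\kappa\ge0$. The Cauchy–Schwarz inequality gives $\mathbb E[\kappa\mid Y]\le1$.

**Part 1.** This follows from (8) and the identity $(1-t)\partial_zv=t^{-1}\partial_cD_h-1$.

**Part 2.** Choose $\kappa'<\kappa_1<\kappa_2<\kappa$. Take $\varepsilon$ so small that, within $2\varepsilon$ of $y$ and for small $h$, clipping is inactive and $F(c)/(y-c)\ge\kappa_2$. Enlarge $N_0$ so that $(1-\eta_k)^{\kappa'}\ge1-\kappa_1\eta_k$ on small steps.

By Section A.3, we may take $t_2$ so that every small step after $t_2$ starts in this neighborhood and (8) applies. These steps satisfy

$$
|c_{k+1}-y|\le(1-\kappa_2\eta_k)|c_k-y|+C\eta_kh_k^2.
$$

Since $\kappa'<2$, induction gives $|c_k-y|\le A_0h_k^{\kappa'}$. Here $A_0$ is independent of $K$: it need only satisfy $A_0(\kappa_2-\kappa_1)\ge C$ and cover the first such step. After the last small step, $h_k=O(1/K)$. By (8), each remaining step multiplies the error by a constant and adds $O(K^{-2})$.

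**Part 3.** Choose $\kappa<\kappa_1<\min(\kappa',1)$. By (8), for small $\varepsilon$ and all sufficiently late times, the update (3) has derivative in $[1-\kappa_1\eta_k,1]$ on $[y-\varepsilon,y+\varepsilon]$. It moves both endpoints inward, so it preserves this interval.

Restart at the two endpoints. Use $1-\kappa_1\eta\ge(1-\eta)^{\kappa_1}$ for all steps but the last. The two outputs differ by at least

$$
2\varepsilon(1-\kappa_1)\,(h_{K-1}/h_{k_0})^{\kappa_1}=\Omega(K^{-\kappa_1}).
$$

So the worst-case error is not $O(K^{-\kappa'})$. ∎

## B Analysis of Bootstrapping With Finite Data (Section 5.1)

Put $\beta=1/B$ and $\tau=\beta^{5/4}$. The notation $\lesssim$ hides a factor $L^{O(1)}$. We take $B$ larger than a sufficiently high absolute power of $L\ge2$, so that any fixed positive power of $\beta$ absorbs such factors.

Write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. An additional subscript $U$ means that the integrand is multiplied by $\mathbf 1\{y(x)\in U\}$.

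**Proposition B.1 (One backup).** *Let $(y,\mu)$ be $L$-regular, $K\ge B^{13}$ and $n\ge B^9\log(2/\delta)$. With probability at least $1-\delta$ over the inputs, the following holds for all noise draws and all labels $Y_i=y(x_i)+\xi_i$ with $\max_i|\xi_i|\le\tau$ and $\|\xi\|_n\le\beta^{15/8}$:*

$$
\|\hat Q-y\|_\infty\lesssim\beta^{11/8},\qquad\|\hat Q-y\|_\mu\le\big(1+L^{O(1)}\beta^{1/8}\big)\|\xi\|_n+L^{O(1)}\beta^2.
$$

### B.1 Sampling and Bin Membership

Divide $I$ into $B$ equal cells $J$, and pair them in order with the bins. Since $|I|\ge1/L$, we have $\beta/L\le|J|\le\beta$.

Let $J^-$ be $J$ with length $5\tau$ removed from each end. Let $J^+$ consist of the points of $I$ within $5\tau$ of $J$, and put $S_J=J^+\setminus J^-$. The sets $J^-$ are disjoint, and each point lies in at most two of the sets $J^+$. Definition 5.1(a) and (c) give

$$
|\ell(x)|\lesssim\beta^{-1/2}\big(1+\operatorname{dist}(y(x),J^-)/\beta\big)\|\ell\|_{\mu,J^-}\qquad(\ell\in\mathcal L). \tag{10}
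$$

With probability at least $1-\delta$, the following hold for all cells:

- **(E1)** $\|\ell\|_{n,J^-}^2\ge(1-\beta)\|\ell\|_{\mu,J^-}^2$ for all $\ell\in\mathcal L$.
- **(E2)** The empirical masses of $S_J$ and $J^+$ are $\lesssim\tau$ and $\lesssim\beta$, respectively.
- **(E3)** Each endpoint of $I$ is within $\tau$ of some $y(x_i)$.

For (E1) we use the matrix Chernoff bound [18]. It states that, for i.i.d. positive semidefinite matrices of size at most $d$ with mean $I$ and norm at most $R$, the smallest eigenvalue of their average is below $1-\beta$ with probability at most $de^{-n\beta^2/(2R)}$. Apply it in a basis of $\mathcal L$ orthonormal for $\|\cdot\|_{\mu,J^-}$. By (10), $R\lesssim1/\beta$.

Event (E2) follows from Hoeffding's inequality with deviation $\tau$. Event (E3) fails with probability at most $2e^{-n\tau/L}$. The stated sample size covers the union bound.

By (E3), each boundary between bins is within $2\tau$ of the corresponding boundary between cells. If $h_k\le\tau$, the training value $z_{t_k}/t_k=Y_i+h_kz_0$ is within $2\tau$ of $y(x_i)$. At such a step, bin $J$ therefore receives every sample with $y(x_i)\in J^-$, and only samples with $y(x_i)\in J^+$.

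### B.2 The Local Regressions

Extend $f$ affinely beyond $I$, keeping $f'$ continuous. Define

$$
\ell_c(x)=c+\frac{f(y(x))-f(c)}{f'(c)}.
$$

Then $\ell_c\in\mathcal L$, and Taylor's theorem gives $|\ell_c-y|\le L^2(y-c)^2/2$. Let $\ell_J$ be $\ell_c$ at the midpoint of $J$.

Fix a step with $h_k\le\tau$, and let $\Delta_J=w_{k,J}^\top\phi-\ell_J$. By (10), (E1), (E2) and the density bound, there is $\zeta\lesssim(\tau/\beta)^{1/2}=\beta^{1/8}$ such that

$$
\|\Delta_J\|_{n,S_J}\le\zeta\|\Delta_J\|_{n,J^-},\qquad\|\Delta_J\|_{\mu,S_J}\le\zeta\|\Delta_J\|_{\mu,J^-}.
$$

The normal equations give $\sum\Delta_J(x_i)^2=\sum\Delta_J(x_i)\big(\xi_i+y(x_i)-\ell_J(x_i)\big)$, with both sums over the samples in the bin. On $J^+$ we have $|y-\ell_J|\lesssim\beta^2$. Apply Cauchy–Schwarz separately on $J^-$ and on $S_J$:

$$
\|\Delta_J\|_{n,J^-}\le\|\xi\|_{n,J^-}+\zeta\|\xi\|_{n,J^+}+L^{O(1)}\beta^{5/2}.
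$$

Using (E1) and the population bound on $S_J$, and enlarging $\zeta$ by a constant factor, we get

$$
\|\Delta_J\|_{\mu,J^+}\le(1+\zeta)\|\xi\|_{n,J^-}+\zeta\|\xi\|_{n,J^+}+L^{O(1)}\beta^{5/2}. \tag{11}
$$

In particular, $\|\Delta_J\|_{\mu,J^+}\lesssim\beta^{15/8}$. By (10),

$$
|\Delta_J(x)|\lesssim\beta^{11/8}+\beta^{3/8}\operatorname{dist}(y(x),J^-).
$$

Suppose the state $c$ is in bin $J$. Its projection $\tilde c$ onto $I$ lies in $J^+$, and $\ell_c=\ell_{\tilde c}$. Since $|\partial_c\ell_c|\le L^4|y-c|$ almost everywhere, we have $|\ell_J-\ell_c|\lesssim\beta(|y-c|+\beta)$. Hence, for every $x$ and $c$, the prediction $D=w_{k,J}^\top\phi(x)$ satisfies

$$
|D-\ell_c(x)|\lesssim\beta^{11/8}+\beta^{3/8}|y(x)-c|. \tag{12}
$$

### B.3 Integration Finds the Right Bin

Fix $x$ and write $y=y(x)$. Put $r_0=L^{C_1}\beta^{11/8}$, with $C_1$ a sufficiently large absolute constant, so that $r_0\le\tau$ for our choice of $B$. We consider only steps with $h_k\le\tau$. Whatever the earlier steps do, admissibility gives $c_k\in[-1,2]$.

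**Near the target.** If $|c-y|\le r_0$, then (12) and the Taylor bound give $|\bar D-y|\le r_0$. Each update is a convex combination, so the state stays within $r_0$ of $y$ from then on.

**Far from the target.** Suppose $y-c>r_0$; the other side is symmetric. Put $U=f(y)-f(c)$. The error in (12) is at most $(y-c)/(2L^2)\le U/(2f'(c))$. Since $\bar D$ lies between $D$ and $y$,

$$
\min\Big\{\frac{U}{2f'(c)},\,y-c\Big\}\le\bar D-c\le2L^2(y-c).
$$

If $\eta_k\le1/(4L^2)$, the step does not overshoot $y$. Its length is at most $2\eta_k\le1/(2L^2)$, so $f'\ge f'(c)/2$ along it. Therefore either $U$ or $y-c$ shrinks by a factor $1-\eta_k/4$, and neither grows. The potential

$$
\Psi(c)=(f(y)-f(c))(y-c)\le4L
$$

thus shrinks by a factor $1-\eta_k/4$.

By (6), all steps with $8L^2\le K-k\le\tau K/2$ satisfy both $h_k\le\tau$ and $\eta_k\le1/(4L^2)$. Their step sizes sum to at least $\log(\tau K/(18L^2))$. If the state never came within $r_0$ of $y$ during these steps, we would end with

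$$
\beta^{11/4}\le r_0^2/L\le\Psi\lesssim(\tau K)^{-1/4}\le\beta^{47/16}.
$$

This is impossible for small $\beta$. So $|c_{K-1}-y|\le r_0$ and $|c_K-y|\le r_0$, which proves the sup-norm bound.

**The last step.** Since $\eta_{K-1}=1$, the output is the clipped prediction of the bin $J$ containing $c_{K-1}$. For that bin, $y\in J^+$. With $\Delta_J$ taken at step $K-1$, every initial noise therefore satisfies

$$
|c_K-y(x)|\le\Big(\sum_J\Delta_J(x)^2\,\mathbf 1\{y(x)\in J^+\}\Big)^{1/2}+L^{O(1)}\beta^2.
$$

The right side does not depend on the noise, so it also bounds $|\hat Q(x)-y(x)|$. Take $L^2(\mu)$ norms, and apply (11) and Minkowski's inequality across the $B$ cells:

$$
\|\hat Q-y\|_\mu\le(1+3\zeta)\|\xi\|_n+L^{O(1)}\beta^2.
$$

This proves Proposition B.1. ∎

### B.4 Proof of Theorem 5.2

Let $E_j=\|\hat Q_j-Q_j\|_{\mu_j}$ and $\bar\rho=\max(1,\rho)$. For a sufficiently large absolute constant $C_2$, we prove by induction that

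$$
\|\hat Q_j-Q_j\|_\infty\le L^{C_2}\beta^{11/8},\qquad E_j\le j\big((1+1/H)\bar\rho\big)^{j-1}L^{C_2}\beta^2.
$$

Both errors vanish at $j=0$.

At stage $j$, condition on the past and put $\xi_i=Y_i-Q_j(x_i)$. Sup-norm non-expansion gives $\max_i|\xi_i|\le L^{C_2}\beta^{11/8}+\beta^2\le\tau$.

Apply Hoeffding's inequality, with deviation $\beta^4$, to the variables $(\mathcal T_j\hat Q_{j-1}-Q_j)^2(x_i)\in[0,1]$. With probability at least $1-\delta/(2H)$,

$$
\|\xi\|_n\le\rho E_{j-1}+2\beta^2\lesssim H_\rho\beta^2.
$$

This is at most $\beta^{15/8}$, because $B\ge(LH_\rho)^C$. Proposition B.1 now applies, with failure probability $\delta/(2H)$. It gives the sup-norm bound. Since $L^{O(1)}\beta^{1/8}\le1/H$, it also gives

$$
E_j\le(1+1/H)\rho E_{j-1}+L^{C_2}\beta^2,
$$

which closes the induction. A union bound over the stages, together with $L^{C_2}\beta^{11/8}\le\beta\le\varepsilon$, finishes the proof. ∎

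## C The Exponential Separation (Section 5.2)

Let $\mu=\frac12(\mu_{\rm sp}+\mu_{\rm cube})$, where $\mu_{\rm cube}$ is uniform on $[-1/d,1/d]^d$. To sample from $\mu_{\rm sp}$, choose distinct coordinates $i,j$ uniformly, draw $(s_i,s_j)$ uniformly from $\{|s_i|+|s_j|\le1\}$, and set all other coordinates to zero. Both distributions are invariant under sign flips. So $\mu$ is stationary, and we may take $\rho=1$.

**Upper bound.** By Theorem 5.2, it suffices to show that $y=g(\theta^\top s)$ is $O(d)$-regular for every $\theta\in\{\pm1\}^d$. Put $u=\theta^\top s$.

The function $g$ maps $[-1,1]$ onto $[0,1]$, with $g'\in[\frac14,\frac34]$ and $|g''|\le\pi d/4$. This gives Definition 5.1(b) with $f=g^{-1}$.

Under $\mu_{\rm sp}$, the variables $u$ and $u'=\theta_is_i-\theta_js_j$ are independent, uniform on $[-1,1]$, and independent of $(i,j)$. Under $\mu_{\rm cube}$, the density of $u$ is at most $d/2$. So its density under $\mu$ lies between $1/4$ and $(d+1)/4$, which gives part (a).

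For part (c), write an affine function as

$$
\ell(s)=\alpha+\alpha'u+\sum_k\omega_k\theta_ks_k,\qquad\sum_k\omega_k=0.
$$

Under $\mu_{\rm sp}$, the sum over $k$ equals $\frac u2(\omega_i+\omega_j)+\frac{u'}2(\omega_i-\omega_j)$. Given $u$, it has mean zero and variance at least $\frac1{12}\mathbb E(\omega_i-\omega_j)^2\ge\|\omega\|_2^2/(6d)$. The component $\mu_{\rm sp}$ carries at least a fraction $1/(d+1)$ of the mass of every slice. Hence, for $J'=f(J)$,

$$
(d+1)\,\mathbb E_\mu[\ell^2\mid y\in J]\ \ge\ \frac1{|J'|}\int_{J'}(\alpha+\alpha'u)^2\,du+\frac{\|\omega\|_2^2}{6d}.
$$

On the $\ell_1$ ball, $|\ell(s)|\le|\alpha+\alpha'u|+\|\omega\|_2$. An affine function of $u$ is at most $O(1+\operatorname{dist}(u,J')/|J'|)$ times its root mean square on $J'$. Since $f'\in[\frac43,4]$, part (c) follows with $L=O(d)$.

**Lower bound.** Let $V^+$ be the span of $V$ and the affine functions, viewed in $L^2(\mu_{\rm cube})$. Then $\dim V^+\le N+d+1\le2^{d-2}$.

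The $2^{d-1}$ functions $\chi_\theta(s)=\sqrt2\sin(\pi d\,\theta^\top s)$ with $\theta_1=1$ are distinct Fourier modes of the cube, so they are orthonormal. By Bessel's inequality, their squared projections onto $V^+$ sum to at most $\dim V^+$. Using also $\chi_{-\theta}=-\chi_\theta$, we get

$$
\mathbb E_\theta\operatorname{dist}_{\mu_{\rm cube}}(\chi_\theta,V^+)^2\ge\tfrac12.
$$

Finally, $Q_H$ is an affine function plus $\chi_{\theta_H}/(4\sqrt2\,\pi d)$, and $\mu\ge\frac12\mu_{\rm cube}$. Therefore

$$
\mathbb E_{\theta_H}\inf_{Q\in V}\|Q-Q_H\|_{L^2(\mu)}^2\ \ge\ \frac12\cdot\frac1{32\pi^2d^2}\cdot\frac12\ \ge\ \frac1{(36d)^2}.
$$

This proves Theorem 5.3. ∎
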